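# CUTS FROM FEW ROWS FOR DYNAMIC KNAPSACK SETS AND CAPACITATED LOT-SIZING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single-item capacitated lot-sizing set has one row per period, stating that cumulative supply covers cumulative demand. We ask how many of these rows a cutting plane needs to use at once. For nonnegative costs, we show that the valid inequalities of the relaxations with at most $r$ rows give the optimal value within a factor $1+\varepsilon$, with $r$ independent of the number of periods. Up to logarithmic factors, $r=\varepsilon^{-10}\log(2\Delta)$ suffices in two cases. In the first, demands and capacities are integers and $\Delta$ is the largest capacity. In the second, the costs are of Wagner-Whitin type, the data are real, and $\Delta$ is the ratio of the largest to the smallest capacity.

With this ratio as $\Delta$, a dynamic knapsack set is approximated in the same sense by its subsystems of $r$ rows, and the Wagner-Whitin polyhedron by its facets with at most $r$ stock variables. Conversely, $r$ must be at least of order $1/\varepsilon$ even for constant capacities, and facets with a single stock variable can leave a gap approaching $4/3$.

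**Keywords:** Lot-sizing, knapsack sets, multi-row cuts, integrality gap, Wagner-Whitin costs.

## 1 Introduction

Let $N=\{1,\dots,n\}$, and let capacities $a_t>0$ and demands $d_t\ge 0$ be given. For $J\subseteq\{0,\dots,n\}$ consider the set

$$X_J=\{z=(x,y,s)\in R^n_+\times\{0,1\}^n\times R^{n+1}:\ s_{t-1}+x_t=d_t+s_t,\ x_t\le a_ty_t \text{ for } t\in N,\ \ s_t\ge0 \text{ for } t\in J\}.$$

With $J=\{0,\dots,n\}$ this is the capacitated lot-sizing set $X^{CLS}$, with production $x$, set-ups $y$ and stocks $s$. The condition $s_t\ge0$ is the *row* $s_0+\sum_{j\le t}x_j\ge\sum_{j\le t}d_j$. Thus $X_J$ keeps only the rows in $J$, which amounts to merging the periods between consecutive elements of $J$.

Marchand and Wolsey [12] derived cuts from a single knapsack row with a continuous variable. Loparic, Marchand and Wolsey [11] went from one row to $n$ rows by introducing the dynamic knapsack set

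$$X_\ge=\{(y,\sigma)\in\{0,1\}^n\times R_+:\ \sigma+\sum_{j\le t}a_jy_j\ge\sum_{j\le t}d_j\text{ for }t\in N\}.$$

They proposed to study it together with $X^{CLS}$ and the Wagner-Whitin set

$$X^{WW}=\{(y,s)\in\{0,1\}^n\times R_+^{n+1}:\ s_i+\sum_{j=i+1}^k a_jy_j\ge\sum_{j=i+1}^k d_j\text{ for }0\le i<k\le n\}.$$

Their cuts closed most of the gap on their test instances. They also noticed that for small $n$ almost every facet of conv$(X^{WW})$ contains just one stock variable, although some contain two. This raises a basic question. As the horizon grows, must strong cuts involve more and more rows and stock variables?

Call $\pi z\ge\pi_0$ an *$r$-row inequality* if $\pi\ge0$ and, for some $J$ with $|J|\le r$, it is valid for $X_J$ and contains no $s_t$ with $t\notin J$. Let

$$P_r=\{z\ge0:\ x_t\le a_ty_t\text{ for }t\in N,\ z\text{ satisfies all $r$-row inequalities}\}.$$

For $r\ge1$ this set contains $Q_r=\bigcap_{|J|\le r}\text{conv}(X_J)$, and hence $X^{CLS}$. For production, set-up and storage costs $c=(p,f,h)\ge0$, let $OPT=\min\{cz:z\in X^{CLS}\}$. Our main result is that

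$$OPT\le(1+\varepsilon)\min\{cz:z\in P_r\}\quad\text{for some}\quad r=O\big(\varepsilon^{-10}\Lambda\log^2(2\Lambda/\varepsilon)\big),\qquad\Lambda=\log_2(2\Delta/\varepsilon),\tag{1}$$

under either of the following assumptions:

* **(I)** demands and capacities are integers, and $\Delta=\max_t a_t$;
* **(II)** $p=0$, and $\Delta=\max_ta_t/\min_ta_t$.

Up to an additive constant, Wagner-Whitin costs can always be written with $p=0$. In both cases $r$ depends only on $\varepsilon$ and $\Delta$.

For constant capacities, conv$(X^{WW})$ is known exactly [13]. For varying capacities, the best guarantee we know of for a class of cuts is the factor 2. It is due to Carr et al. [4] for a single demand and to Carnes and Shmoys [3] for lot-sizing; Li [10] obtains 10 with several items. Those results use explicit inequalities, whereas (1) uses all the inequalities of the relaxations $X_J$ and does not come with a separation algorithm. The single-item problem has a fully polynomial approximation scheme [14], but that does not tell us from which relaxations strong cuts arise. Formulations built on short time windows appear in [15]. Closures based on one or several rows are studied for general packing and covering programs in [2]; see also [5].

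Section 2 treats fractional points with a bounded total of set-ups, with no restriction on the data. Its key step shows that production plans which fail in each period with small probability can be recombined into feasible plans at almost no extra cost. Section 3 removes the bound on the set-ups, proves (1), and draws the consequences for $X_\ge$ and $X^{WW}$. Section 4 gives lower bounds on $r$.

## 2 Few-Row Inequalities when the Set-ups are Bounded

*Time* $t$ means the end of period $t$, and $(i,k]=\{i+1,\dots,k\}$. We write $x(U)=\sum_{j\in U}x_j$ and $x(i,k]=\sum_{i<j\le k}x_j$, and similarly for other vectors. A *plan* is a vector $z\ge0$ with $y$ binary, $x_t\le a_ty_t$ and

$$s_t\le s_{t-1}+x_t-d_t\tag{2}$$

for all $t\in N$. So a plan may discard stock.

**Observation 1** *Every plan $z$ satisfies $z\ge z'$ for some $z'\in X^{CLS}$ with $s'_n=0$. Hence $OPT$ is the least cost of a plan.*

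Indeed, keep $y$, and for $t=n,\dots,1$ put $x'_t=\min\{x_t,d_t+s'_t\}$ and $s'_{t-1}=d_t+s'_t-x'_t$.

**Observation 2** *If $\bar z\in P_r$ and $|J|\le r$, there is a random point $z\in X_J$, taking finitely many values, with $\mathbb Ex\le\bar x$, $\mathbb Ey\le\bar y$ and $\mathbb Es_t\le\bar s_t$ for $t\in J$.*

**Proof.** The projection of $X_J$ onto $x$, $y$ and $(s_t)_{t\in J}$ is a finite union of polyhedra in the nonnegative orthant. Its convex hull plus the orthant is a polyhedron, all of whose valid inequalities are $r$-row inequalities. So it contains the projection of $\bar z$. ∎

**Observation 3** *If $\bar z\in P_r$, its restriction to the periods $(i,k]$, with initial stock $\bar s_i$, lies in the set $P_r$ of the instance on $(i,k]$.*

A *lax plan* is defined like a plan, but comes with a set of *exempt* periods. In an exempt period $t$, (2) is weakened to $s_t\le(s_{t-1}+x_t-d_t)^+$, and $h_ts_t$ is not counted in the cost. In other words, unmet demand is forgiven and storage is free.

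**Proposition 2.1** *Consider a random lax plan, taking finitely many values, in which each period is exempt with probability at most $\theta<1/2$. Its expected cost is at least $(1-2\theta)\,OPT$.*

**Proof.** By approximating the probabilities by rationals, it suffices to take $M$ lax plans $z^1,\dots,z^M$, with each period exempt in at most $m<M/2$ of them, and to build $M-2m$ plans of no greater total cost.

Let $U_t$ index the $M-m$ largest of the stocks $s^l_t$. At most $m$ of the lax plans violate (2) in period $t$, and these have $s^l_t=0$. So ties can be broken in such a way that every $l\in U_t$ satisfies (2) in period $t$. Take a bijection $\varphi:U_t\to U_{t-1}$ that fixes $U_t\cap U_{t-1}$. Then $s_{t-1}^{\varphi(l)}\ge s^l_{t-1}$, so the decision $(x^l_t,y^l_t)$ leads feasibly from stock $s^{\varphi(l)}_{t-1}$ to stock $s^l_t$. Chaining these steps gives $M-m$ plans.

Now index these new plans by $l$, and let $V_t$ index the $M-2m$ smallest of their stocks at time $t$. Take a bijection $\varphi:V_{t-1}\to V_t$ that fixes $V_{t-1}\cap V_t$. Then $s_t^{\varphi(l)}\le s^l_t$, so $(x^l_t,y^l_t)$ leads feasibly from $s^l_{t-1}$ to $s_t^{\varphi(l)}$. Chaining gives $M-2m$ plans.

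Each original production decision is used at most once. The final stocks at time $t$ are the original ones with the $m$ smallest and the $m$ largest deleted. Their sum is at most that of the $M-m$ smallest original stocks, and so at most that of the non-exempt ones. ∎

Let $F=\{j\in N:f_j>0\}$.

**Theorem 2.2** *For $K\ge1$ and $0<\varepsilon\le1$ there is an $r=O(K\varepsilon^{-4}\log^2(2K/\varepsilon))$ such that, for all data $a>0$, $d\ge 0$, $c\ge0$, every $\bar z\in P_r$ with $\bar y(F)\le K$ satisfies $OPT\le(1+\varepsilon)c\bar z$.*

The proof takes up the rest of this section. We cut the horizon into stretches, write the cost inside each stretch as an integral over prices, and keep the rows belonging to a few prices only. It is enough to take $\varepsilon\le1/25$ and obtain the factor $1+25\varepsilon$. We assume that $r\ge2$ and $V:=OPT>0$.

**Stretches.** From left to right, repeatedly take the longest interval $I$ with $\bar y(F\cap I)\le\varepsilon^2$, or a single period if there is none. Two consecutive intervals together carry more than $\varepsilon^2$. Then split each interval of two or more periods once, at an interior time where $\bar s$ is smallest. This gives $M\le4K/\varepsilon^2+2$ *stretches*. A stretch $I=(i,k]$ is *long* if $k\ge i+2$, and then

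$$\bar y(F\cap I)\le\varepsilon^2,\qquad\min\{\bar s_i,\bar s_k\}\le\bar s_t\ \text{ for }i<t<k.\tag{3}$$

Fix a long stretch and let $C=I\setminus F$. The *inner cost* of a point $z$ is $\sum_{j\in C}p_jx_j+\sum_{i<t<k}h_ts_t$. Let $\ell_I$ be the inner cost of $\bar z$. Put $H_j=\sum_{t=j}^{k-1}h_t$ for $j\in I$, and $H=H_{i+1}$.

By (3), $H\min\{\bar s_i,\bar s_k\}\le\ell_I$. So there is a smallest $m\in\{i,\dots,k\}$ with $H\bar s_m\le\ell_I/\varepsilon$. With $g_I=\sum_{i<t<m}h_t$ we have

$$H\bar s_m\le\ell_I/\varepsilon,\qquad g_I\bar s_k\le\varepsilon\ell_I.\tag{4}$$

The second inequality is trivial if $m=i$. Otherwise $H\bar s_i>\ell_I$, so $H\bar s_k\le\ell_I$ and therefore $\bar s_k\le\varepsilon\bar s_t$ for $i<t<m$. Multiply by $h_t$ and sum.

**Price levels.** Let $q_j=p_j+H_j$ for $j\in C$. For $\lambda\ge0$, let $\tau=\tau(\lambda)$ be the smallest $t\in\{i,\dots,k-1\}$ with $H_{t+1}\le\lambda$, and let

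$$T_\lambda=\{j\in C:q_j\le\lambda\},\qquad S_\lambda=\{j\in C:H_j\le\lambda<q_j\}.$$

These two sets partition $C\cap(\tau,k]$. Define $\sigma_\lambda(z)=x(S_\lambda)$ if $\tau=i$, and $\sigma_\lambda(z)=s_\tau+x(S_\lambda)$ otherwise. The variable $x_j$ occurs in $\sigma_\lambda$ on an interval of levels of length $p_j$, and $s_t$ on one of length $h_t$. Hence

$$\int_0^\infty\sigma_\lambda(z)\,d\lambda=\text{the inner cost of }z.\tag{5}$$

Next put

$$\beta_\lambda=\max_{\tau\le t\le k}\{d(\tau,t]-a(T_\lambda\cap(\tau,t])\},\qquad\gamma_\lambda=d(\tau,k]-a(T_\lambda),$$

and let $t(\lambda)$ attain the maximum. Given $z\in X_J$, write $u=s_i$ and $v=s_k$. Call $I$ *quiet* if $y(F\cap I)=0$, and *busy* otherwise. Divide the levels into three ranges and define a pair $(\xi,\zeta)$ as follows.

| range | $I$ quiet | $I$ busy |
|---|---|---|
| 1: $\tau=i$ | $(-u,\ v-u)$ | $(-\infty,\ v-u-x(F\cap I))$ |
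| 2: $i<\tau<m$ | $(0,\ v)$ | $(-\infty,\ -\infty)$ |
| 3: $\tau>i$ and $\tau\ge m$ | $(0,\ v)$ | $(-\infty,\ v-x(F\cap(m,k]))$ |

Within a range, the pair does not depend on $\lambda$. Set

$$\psi_\lambda(z)=\max\{0,\ \xi+\beta_\lambda,\ \zeta+\gamma_\lambda\},\qquad\Psi_I(z)=\int_0^\infty\psi_\lambda(z)\,d\lambda.$$

**Observation 4** *If $z\in X_J$ and $\tau(\lambda),t(\lambda)\in J$, then $\sigma_\lambda(z)\ge\psi_\lambda(z)$.*

**Proof.** Clearly $\sigma_\lambda(z)\ge0$. Summing the balance equations over $(\tau,t]$ gives

$$s_\tau+x(S_\lambda)+x(F\cap(\tau,t])\ \ge\ s_t+d(\tau,t]-a(T_\lambda\cap(\tau,t]).$$

Take $t=k$, and if $I$ is quiet also $t=t(\lambda)$. ∎

The next lemma, proved in Appendix 1, says that $\Psi_I(z)$ essentially pays for repairing $z$ inside $I$.

**Lemma 2.3** *Let $z\in X_J$ with $i,k\in J$ and $\Psi_I(z)<\infty$.*

*(a) If $I$ is quiet, there is a plan on $I$ from stock $u$ to stock $v$, with set-ups only in $C$, whose inner cost is $\Psi_I(z)$.*

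*(b) If $I$ is busy, there is a lax plan on $I$ from $u$ to $v$, with all periods of $I$ exempt and the same $(x_j,y_j)$ as $z$ for $j\in F\cap I$, whose production cost in $C$ is at most $\Psi_I(z)+g_Iv+6\ell_I/\varepsilon$.*

The following lemma, proved in Appendix 2, lets us keep only a few levels.

**Lemma 2.4** *Let $\lambda$ run over a finite set, with weights $w_\lambda>0$ and reals $\beta_\lambda,\gamma_\lambda,\bar\sigma_\lambda$. For $\xi,\zeta\in R\cup\{-\infty\}$ let $\Phi_w(\xi,\zeta)=\sum_\lambda w_\lambda\max\{0,\xi+\beta_\lambda,\zeta+\gamma_\lambda\}$. Given $0<\eta\le V$, there is a vector $w'\ge0$ with $O(\varepsilon^{-2}\log^2(2V/\eta))$ nonzero entries such that $\sum w'_\lambda\bar\sigma_\lambda=\sum w_\lambda\bar\sigma_\lambda$ and*

$$\Phi_w(\xi,\zeta)\le(1+2\varepsilon)\Phi_{w'}(\xi,\zeta)+2\eta\quad\text{whenever }\Phi_{w'}(\xi,\zeta)<V.$$

**Proof of Theorem 2.2.** For each long stretch, the levels fall into finitely many intervals, or *pieces*, on which $\tau$ and $T_\lambda$ are constant. On the unbounded piece $\sigma_\lambda$ is identically zero. Apply Lemma 2.4 to the bounded pieces of each range, with their lengths as weights, $\bar\sigma_\lambda=\sigma_\lambda(\bar z)$ and $\eta=\varepsilon V/M$.

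Let $J$ consist of the endpoints of all stretches, together with $\tau(\lambda)$ and $t(\lambda)$ for each unbounded piece and each piece with $w'_\lambda>0$. Then $|J|=O(M\varepsilon^{-2}\log^2(2M/\varepsilon))$, and we take $r$ to be the resulting bound in terms of $K$ and $\varepsilon$.

Let $c^0z$ be $cz$ minus the inner costs of all long stretches, and put

$$c'z=c^0z+\sum_{I\text{ long}}\sum_\lambda w'_\lambda\sigma_\lambda(z).$$

Then $c'\ge0$, it involves no stock variable outside $J$, and $c'\bar z=c\bar z$ by (5).

To each $z\in X_J$ we assign a lax plan. If $c'z\ge V$, take an optimal plan, with no exempt period. Suppose instead that $c'z<V$. By Observation 4, $\psi_\lambda(z)=0$ on the unbounded pieces, and in each range $\Phi_{w'}(\xi,\zeta)\le\sum w'_\lambda\sigma_\lambda(z)<V$. Lemma 2.4 therefore gives

$$\sum_{I\text{ long}}\Psi_I(z)\le(1+2\varepsilon)(c'z-c^0z)+6\varepsilon V.$$

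Keep $z$ on the one-period stretches, and use Lemma 2.3 on the long ones. Set-ups in $C$ cost nothing. So in both cases the assigned lax plan costs at most

$$(1+2\varepsilon)c'z+6\varepsilon V+\sum_{I=(i,k]\text{ long}}g_Is_k+\sum_{I\text{ busy}}6\ell_I/\varepsilon.$$

Now let $z$ be the random point of Observation 2. By (3) a long stretch is busy with probability at most $\varepsilon^2$, so each period is exempt with probability at most $\varepsilon^2$. By (4) and $\sum_I\ell_I\le c\bar z$, the expected cost is at most $(1+9\varepsilon)c\bar z+6\varepsilon V$. Proposition 2.1 gives $(1-2\varepsilon^2-6\varepsilon)V\le(1+9\varepsilon)c\bar z$, and hence $V\le(1+25\varepsilon)c\bar z$. ∎

## 3 Few-Row Inequalities and Lot-Sizing

### 3.1 Capacitated Lot-Sizing

**Theorem 3.1** *For $\Delta\ge1$ and $0<\varepsilon\le1$ there is a number $r(\varepsilon,\Delta)=O(\varepsilon^{-10}\Lambda\log^2(2\Lambda/\varepsilon))$, where $\Lambda=\log_2(2\Delta/\varepsilon)$, with the following property. If $c\ge0$, assumption (I) or (II) holds, and $r\ge r(\varepsilon,\Delta)$, then $OPT\le(1+\varepsilon)c\bar z$ for every $\bar z\in P_r$.*

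We partition the horizon into blocks, as is done in time-partitioning heuristics [7], but here the blocks are determined by $\bar z$. In each block we separate expensive from cheap set-ups, as in knapsack approximation schemes [9]. Theorem 2.2 handles the expensive ones, and the cheap ones are rounded.

Put $b=1$ under (I) and $b=\min_ta_t$ under (II), so that $b\le a_t\le\Delta b$. Let $\nu(\theta)=11\theta^{-1}\log_2(2\Delta/\theta)$. The rounding lemma is proved in Appendix 3.

**Lemma 3.2** *Let $0<\theta\le1/2$, and let $B$ be a set of periods with first element $j_1$. For $j\in B$ let $\tilde p_j\ge0$ and $0\le x_j\le(1-2\theta)a_j$. Put $W_t=0$ for $t<j_1$ and $W_t=b+x(B\cap(0,t])$ for $t\ge j_1$. Then there is an $x'\in R^B$ with $0\le x'_j\le a_j$ such that*

*(i) $\theta W_t/2\le(x'-x)(B\cap(0,t])\le2\theta W_t$ for all $t$;*

*(ii) $\tilde px'\le(1+\theta)\tilde px+\theta b\tilde p_{j_1}$;*

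*(iii) at most $\nu(\theta)$ components satisfy $0<x'_j<a_j$.*

**Proof of Theorem 3.1.** We take $\varepsilon\le1/60$ and prove the factor $1+60\varepsilon$, which is at most 2. Let $r$ be given by Theorem 2.2 for $\varepsilon$ and $K=\nu(\varepsilon^3)/\varepsilon^3=O(\varepsilon^{-6}\Lambda)$.

We use induction on $n$ with $b$ and $\Delta$ fixed, the case $n=0$ being trivial. The bounds $b\le a_t\le\Delta b$, integrality, and the condition $p=0$ all survive when we pass to a subinterval or change $h$. Let $L_t=p_t\bar x_t+f_t\bar y_t+h_t\bar s_t$, with $h_0\bar s_0$ added to $L_1$. We may assume that every $L_t>0$, since we can increase $h$ and $\bar s$ slightly without leaving $P_r$ and then take limits.

*Step 1: blocks.* A *restart at time $w$* is a plan on some interval $(w,t]$ with $s_w=0$ and $s_t>\bar s_t/\varepsilon$. Its *price* is its production and set-up cost. Form blocks from left to right. A block that begins at time $i$ ends at the first time $w$, $i<w<n$, at which there is a restart of price at most $\varepsilon L(i,w]$. If there is no such time, it ends at $n$.

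Consider a block $(i,k]$ and let $L=L(i,k]$. We give it costs $c'$ as follows. If $i=0$, they are the original costs. If $i>0$, let $z^R$ be the restart at $i$ that ended the previous block, and let it finish at time $t^R$. Make the initial stock $s_i$ free, and if $t^R\le k$ increase $h_{t^R}$ by $2L/s^R_{t^R}$. In both cases, on the block,

$$c'\bar z\le(1+2\varepsilon)L.$$

**Claim.** *The block has a plan $z'$ with $c'z'\le(1+59\varepsilon)L$.*

*Step 2: the Claim implies the theorem.* Let $i>0$. If $t^R\le k$, then $c'z'\le2L$ forces $s'_{t^R}\le s^R_{t^R}$. Follow $z^R$ up to the first time $t\le k$ with $s^R_t\ge s'_t$, lower the stock to $s'_t$, and continue with $z'$. If there is no such time, then $t^R>k$ and we follow $z^R$ throughout the block.

The resulting plan starts with zero stock, and its stocks never exceed those of $z'$. So its cost is at most $c'z'$ plus the price of $z^R$. The prices of all the restarts used sum to at most $\varepsilon c\bar z$. Concatenating the blocks gives a plan of cost at most $(1+60\varepsilon)c\bar z$.

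*Step 3: relaxing the cheap set-ups.* It remains to prove the Claim. Let $\delta=L/K$, and call a period $j$ of the block *cheap* if $f_j<\delta$. Obtain $\tilde c$ from $c'$ by setting $\tilde f_j=0$ and $\tilde p_j=p_j+f_j/a_j$ for cheap $j$. Since $\bar x_j\le a_j\bar y_j$, we have $\tilde c\bar z\le c'\bar z$. The values $\bar y_j$ of the other periods sum to at most $L/\delta=K$. By Observation 3 and Theorem 2.2, the block has a lot-sizing solution $z$ with $s_k=0$ and

$$\tilde cz\le(1+\varepsilon)(1+2\varepsilon)L\le(1+4\varepsilon)L.$$

With $y$ fixed, we may take $(x,s)$ to be an extreme flow. Under (I) it is then integer. The times with zero stock cut the block into *regeneration intervals*, and each of these has at most one period with $0<x_j<a_j$, since two such periods would close a cycle of arcs strictly between their bounds [8].

From now on a cheap period has a set-up exactly when it produces. Call it *small* if $0<x_j\le(1-2\varepsilon)a_j$. The true production and set-up cost of a small period is at most $\tilde p_jx_j+\delta$. For any other cheap period it is at most $\tilde p_jx_j/(1-2\varepsilon)\le(1+3\varepsilon)\tilde p_jx_j$.

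*Step 4: the beginning of the block.* Let $t_0$ be the first period with $L(i,t_0]\ge\varepsilon L$. By the choice of the blocks,

$$\text{no restart at a time } w \text{ with } t_0\le w<k\text{ has price at most }\varepsilon^2L.\tag{6}$$

Let $(i_1,i_2]$ be the regeneration interval containing $t_0$. If $i_1>i$, the interval $(i,i_1]$ has fewer than $n$ periods, and the $c'$-cost of $\bar z$ on it is at most $3\varepsilon L$. By induction we may replace $z$ there by a plan of $c'$-cost at most $6\varepsilon L$.

*Step 5: rounding.* For an interval $G$ let $\Pi(G)=\sum_{j\in G}(\tilde p_jx_j+\tilde f_jy_j)$. Divide $(i_1,k]$ into *segments*. The first is $(i_1,i_2]$. Each later one is the longest union $G$ of the next regeneration intervals with $\Pi(G)\le\varepsilon^2L/4$, or a single regeneration interval if there is no such union. Two consecutive later segments together have $\Pi>\varepsilon^2L/4$, and $\tilde cz\le2L$. So there are at most $18/\varepsilon^2$ segments.

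A segment with at most one small period is left as it is. Let $G=(w,w']$ be any other segment, and let $B$ be its set of small periods. Then $w\ge t_0$, $s_w=0$ and $\Pi(G)\le\varepsilon^2L/4$. For $\theta\in\{\varepsilon,\varepsilon^3\}$, replace $x$ on $B$ by the vector $x'$ of Lemma 3.2. This gives a plan $z^\theta$ on $G$, starting from zero stock, with

$$s_t+\theta W_t/2\le s^\theta_t\le s_t+2\theta W_t\quad\text{for }t\in G.$$

Under (I) we have $b\tilde p_{j_1}\le\tilde p_{j_1}x_{j_1}$, and under (II) we have $b\tilde p_{j_1}\le f_{j_1}<\delta$. So by (ii) and (iii) the true production and set-up cost of $z^\theta$ is at most

$$(1+3\varepsilon)\Pi(G)+(\nu(\theta)+1)\delta\ \le\ (1+3\varepsilon)\Pi(G)+2\varepsilon^3L.\tag{7}$$

This is less than $\varepsilon^2L$. By (6), no initial part of $z^\varepsilon$ is a restart, and therefore

$$\varepsilon W_t/2\le s^\varepsilon_t\le\bar s_t/\varepsilon\quad\text{for all }t\in G.$$

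It follows that the stocks of $z^{\varepsilon^3}$ are at most $s_t+4\varepsilon\bar s_t$. We use this plan on $G$ and discard its final stock.

As $\delta\le\varepsilon^3L$, the right-hand side of (7) also bounds the production and set-up cost of an unchanged segment. The plan now obtained for the block has $c'$-cost at most

$$6\varepsilon L+(1+3\varepsilon)\tilde cz+4\varepsilon\,c'\bar z+\frac{18}{\varepsilon^2}\cdot2\varepsilon^3L\ \le\ (6\varepsilon+1+9\varepsilon+8\varepsilon+36\varepsilon)L=(1+59\varepsilon)L.\qquad∎$$

As $r$ does not depend on the costs, separation gives a geometric form of the theorem.

**Corollary 3.3** *Under (I), if $r\ge r(\varepsilon,\Delta)$ and $\bar z\in P_r$, then $z\le(1+\varepsilon)\bar z$ for some $z\in\text{conv}(X^{CLS})$.*

This form can be applied item by item in a multi-item model with nonnegative costs and resource coefficients. Passing from the sets $P_r$ to the single-item convex hulls increases the cost, and the use of each shared resource, by at most a factor $1+\varepsilon$.

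### 3.2 Dynamic Knapsack Sets

In this subsection and the next, $a>0$ and $d\ge0$ are real, and $r=r(\varepsilon,\max_ta_t/\min_ta_t)$.

**Corollary 3.4** *Suppose that $(\bar y,\bar\sigma)$ lies in the convex hull of every set obtained from $X_\ge$ by keeping at most $r$ of its $n$ rows. Then for all $f\ge0$ and $h_0\ge0$,*

$$\min\{fy+h_0\sigma:(y,\sigma)\in X_\ge\}\le(1+\varepsilon)(f\bar y+h_0\bar\sigma).$$

**Proof.** Consider the affine map given by $x_t=a_ty_t$ and $s_t=\sigma+x(0,t]-d(0,t]$. It sends the set with rows $J$ into $X_{J\cup\{0\}}$, and so it sends $(\bar y,\bar\sigma)$ into $Q_r\subseteq P_r$. Apply Theorem 3.1 with $p=0$ and $h_1=\dots=h_n=0$. Every $z\in X^{CLS}$ has $(y,s_0)\in X_\ge$. ∎

### 3.3 Wagner-Whitin Costs

Let $X^{WW}_J$ be obtained from $X^{WW}$ by keeping only the constraints with $i,k\in J$.

**Corollary 3.5** *Suppose that $(\bar y,\bar s)\in\text{conv}(X^{WW}_J)$ whenever $|J|\le r$. Then for all $f,h\ge0$,*

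$$\min\{fy+hs:(y,s)\in X^{WW}\}\le(1+\varepsilon)(f\bar y+h\bar s).$$

*In particular this holds if $(\bar y,\bar s)$ satisfies the facet-defining inequalities of $\text{conv}(X^{WW})$ that contain at most $r$ stock variables.*

**Proof.** Let $(y,s)\in X_J^{WW}$. Apply the recursion of Observation 1 to the merged periods between consecutive elements of $J$, and produce nothing elsewhere. This gives $(x',y,s')\in X_J$ with $s'_t\le s_t$ for $t\in J$. So an $r$-row inequality for $J$ becomes valid for $X^{WW}_J$ when each $x_t$ is replaced by $a_ty_t$. With $\bar x_t=a_t\bar y_t$ we thus have $\bar z\in P_r$. Apply Theorem 3.1 with $p=0$, noting that $X^{CLS}$ projects into $X^{WW}$.

For the last statement, conv$(X^{WW}_J)$ is described by $s\ge0$ and by inequalities containing no $s_t$ with $t\notin J$, all valid for $X^{WW}$. The polyhedron conv$(X^{WW})$ is full-dimensional and its facets have nonnegative stock coefficients. So each valid inequality is implied by facets that use only its own stock variables. ∎

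The facets with at most one stock variable describe the intersection of the dynamic knapsack hulls considered in [11]. They are not enough, even with capacity ratio 2.

**Example 1** Take $n=3$, $M\ge1$, $a=(2M,M,M)$, $d=(0,0,M+1)$, $f=(1,1,1)$ and $(h_0,\dots,h_3)=(2,1/M,0,0)$. A solution with at most one set-up has $s_0\ge1$ or $s_1\ge M+1$, so the optimal value is 2. Now let $\bar y=(\frac12,\frac12,\frac12)$ and $\bar s=(0,1,M+1,0)$. The set-up vectors $(1,0,0)$ and $(0,1,1)$ both allow $s_0=0$. The vectors $(1,1,0)$ and $(0,0,1)$ both allow $s_1=1$. Every set-up vector allows $s_2=M+1$ and $s_3=0$. So $(\bar y,\bar s)$ satisfies every valid inequality with at most one stock variable. Its cost is $3/2+1/M$, and the ratio tends to $4/3$.

## 4 Lower Bounds

The number of rows must grow as $\varepsilon$ decreases, even if the stronger relaxation $Q_r$ is used.

**Proposition 4.1** *Let $r\ge1$. Over instances with $p=0$, the supremum of $OPT/\min\{cz:z\in Q_r\}$ is at least $1+1/(2r+1)$ for constant capacities, and at least $1+1/r$ for arbitrary capacities.*

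**Proof.** In both constructions $h_1=\dots=h_n=0$.

First let $a_t=n$, $d_t=1$, $f_t=n-t+1$ and $h_0=1$. A first set-up in period $t$ forces $s_0\ge t-1$, so $OPT=n$. Given $J$ with $|J|\le r$, let $0=t_0<\dots<t_q=n$ be the elements of $J\cup\{0,n\}$, so that $q\le r+1$. For $t\in(t_l,t_{l+1}]$, the point with $s_0=t_l$ and a single full batch in period $t$ lies in $X_J$. Over these $n$ points the mean of $s_0$ is

$$\frac1n\sum_lt_l(t_{l+1}-t_l)=\frac1{2n}\Big(n^2-\sum_l(t_{l+1}-t_l)^2\Big)\le\frac{nr}{2(r+1)}.$$

Adding a nonnegative constant to all stocks shows that the point with $y_t=1/n$, $x_t=1$ and $s_t=nr/(2r+2)$ for all $t$ lies in $Q_r$. Its cost is $(n+1)/2+nr/(2r+2)$. Let $n\to\infty$.

Next let $a_t=2^{t-1}$, $d(0,t]=2^{t-1}-1$, $f_t=1$ and $h_0=n$, with $n\ge r$. If two periods have no set-up then $s_0\ge1$, so $OPT\ge n-1$. With $s_0=0$ and full batches, row $t$ holds if $y_t=1$ or if $y_j=1$ for all $j<t$. Let $J\subseteq N$ have $r$ elements. Take the incidence vector of $J$ and the $r$ vectors with a single zero at an element of $J$. All of them give points of $X_{J\cup\{0\}}$, and their mean has $y_t=r/(r+1)$ for every $t$. This mean therefore lies in $Q_r$, and it costs $nr/(r+1)$. Let $n\to\infty$. ∎

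## 5 Conclusions

For nonnegative costs, and under (I) or (II), a longer horizon does not call for cuts with more rows or more stock variables. For bounded $\Delta$, the number of rows needed in the worst case is at most polynomial in $1/\varepsilon$, and under (II) it is at least linear. The exponent 10 is probably far from the truth, and the bound should not be read as a practical choice of $r$.

We have not been able to remove the dependence on $\Delta$. It enters only through Lemma 3.2, and Theorem 2.2 is free of it. Nothing here excludes a gap of $1+O(1/r)$ for all data.

Our results concern complete closures. It remains to find explicit few-row families, such as extensions of the lifted inequalities of [11], that have a guarantee below 2 and can be separated quickly.

## Appendix 1.

**Proof of Lemma 2.3.** As $i,k\in J$, we have $u,v\ge0$.

(a) Obtain $d'$ by adding $v$ to $d_k$. Regard the periods of $C$ as sources. Regard the incoming stock as one more source, in period $i+1$, with capacity $u$ and price $q=H$. Consider the output vectors that respect the capacities and have total output at most $d'(t,k]$ in $(t,k]$, for $i\le t<k$. These constraints are laminar, so they define a polymatroid. The rank of a set $U$ of sources is

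$$\rho(U)=\min_{i\le t\le k}\{\text{capacity of }U\text{ in }(i,t]\ +\ d'(t,k]\}.$$

Let $U_\lambda$ be the set of sources of price at most $\lambda$. It equals $T_\lambda$, together with the incoming stock when $\tau=i$. The greedy vector [6] for the order of increasing price has output $\rho(U_\lambda)$ on every $U_\lambda$. The rank formula gives

$$d'(\tau,k]-\rho(U_\lambda)=\begin{cases}\max\{0,\ \beta_\lambda-u,\ \gamma_\lambda+v-u\}&\text{if }\tau=i,\\ \max\{0,\ \beta_\lambda,\ \gamma_\lambda+v\}&\text{if }\tau>i,\end{cases}$$

which is $\psi_\lambda(z)$. Since $\Psi_I(z)<\infty$, this vanishes for large $\lambda$, so the total output is $d'(i,k]$.

Let $\hat x$ be the greedy production, and put $\hat s_i=u$, $\hat s_k=v$ and $\hat s_t=d'(t,k]-\hat x(t,k]\ge0$ for $i<t<k$. With set-ups in $C$, this is a plan $\hat z$. It satisfies $\sigma_\lambda(\hat z)=d'(\tau,k]-\rho(U_\lambda)=\psi_\lambda(z)$ for all $\lambda$. Now use (5).

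(b) Let $x^0_j=\min\{a_j,2\bar x_j\}$ for $j\in C$, and $x^0_j=0$ for $j\in F\cap I$. We first show, by the scaling argument of [4], that

$$x^0(t,t']\ge d(t,t']-2\bar s_t\quad\text{for }i\le t\le t'\le k.\tag{8}$$

Let $T$ be the set of $j\in C\cap(t,t']$ with $x^0_j=a_j$, let $S$ be the rest of $C\cap(t,t']$, and let $D=d(t,t']-a(T)$. If $D\le0$, (8) is clear. Otherwise

$$s_t+x(S)+D\,y(F\cap(t,t'])\ge D$$

is valid for $X_{\{t,t'\}}$, so $\bar z$ satisfies it. As $\bar y(F\cap I)\le1/2$, we get $2\bar s_t+x^0(S)\ge D$, which is (8).

Suppose that a production vector $\hat x$ satisfies at least one of the inequalities

$$\hat x(i,k]\ge d(i,k]+v-u,\qquad\hat x(t,k]\ge d(t,k]+v\quad(i<t<k).\tag{9}$$

Then the stocks $\hat s_i=u$, $\hat s_t=(\hat s_{t-1}+\hat x_t-d_t)^+$ end with $\hat s_k\ge v$. Lowering $\hat s_k$ gives a lax plan from $u$ to $v$.

Start from $\hat x=x$ on $F\cap I$ and $\hat x=x^0$ on $C$. Raise the components in $C$ continuously to their capacities, one at a time in order of increasing $q_j$, and stop as soon as one of the inequalities (9) holds. This does happen, because $x$ satisfies the first of them and $\hat x\ge x$ once all components have been raised.

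Let $e=\hat x-x^0$ on $C$. The production cost in $C$ is at most $2\ell_I+\int_0^\infty e(S_\lambda)\,d\lambda$. Consider a level with $e(S_\lambda)>0$. Then $\hat x_j=a_j$ on $T_\lambda$, and by the stopping rule all the inequalities (9) hold with $\le$ in place of $\ge$.

*Range 1.* We have $e(S_\lambda)\le\hat x(i,k]-a(T_\lambda)-x(F\cap I)\le\gamma_\lambda+v-u-x(F\cap I)\le\psi_\lambda(z)$.

*Range 2.* By (8), $e(S_\lambda)\le\hat x(\tau,k]-x^0(\tau,k]\le v+2\bar s_\tau$. This range has length $g_I$, and the integral of $\bar s_\tau$ over it is at most $\ell_I$.

*Range 3.* Here $m\le\tau<k$, and $\hat x(m,k]\le d(m,k]+v$. This also holds when $m=i$, since $u\ge0$. Applying (8) to $(m,\tau]$,

$$\begin{aligned}e(S_\lambda)&\le\hat x(m,k]-x^0(m,\tau]-a(T_\lambda)-x(F\cap(m,k])\\&\le\gamma_\lambda+v-x(F\cap(m,k])+2\bar s_m\ \le\ \psi_\lambda(z)+2\bar s_m.\end{aligned}$$

This range has length at most $H$.

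Adding up, the cost is at most $\Psi_I(z)+g_Iv+4\ell_I+2H\bar s_m$. By (4) this is at most $\Psi_I(z)+g_Iv+6\ell_I/\varepsilon$. ∎

## Appendix 2.

**Proof of Lemma 2.4.** We may assume that the index set is nonempty. Then $\Phi_w(\xi,-\infty)$ is continuous and nondecreasing in $\xi$, and runs from $0$ to $\infty$. Form a grid of values of $\xi$ consisting of $-\infty$ and the points where this function equals $\eta(1+\varepsilon)^l$, for $l=0,\dots,\lceil\log_{1+\varepsilon}(V/\eta)\rceil$. Form a grid for $\zeta$ in the same way from $\Phi_w(-\infty,\zeta)$.

Require $\Phi_{w'}=\Phi_w$ at all pairs of grid points, and $\sum w'_\lambda\bar\sigma_\lambda=\sum w_\lambda\bar\sigma_\lambda$. These are $O(\varepsilon^{-2}\log^2(2V/\eta))$ linear equations in $w'$, and $w$ is a nonnegative solution. By Carathéodory's theorem there is a nonnegative solution $w'$ with no more nonzero entries than there are equations.

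Let $\Phi_{w'}(\xi,\zeta)<V$, and round $\xi$ and $\zeta$ down to grid points $\xi_0$ and $\zeta_0$. By monotonicity,

$$\Phi_w(\xi_0,\zeta_0)=\Phi_{w'}(\xi_0,\zeta_0)\le\Phi_{w'}(\xi,\zeta)<V,$$

so neither $\xi_0$ nor $\zeta_0$ is the last point of its grid. When two numbers increase, their maximum increases by at most the sum of the increases. Hence

$$\Phi_w(\xi,\zeta)-\Phi_w(\xi_0,\zeta_0)\le[\Phi_w(\xi,-\infty)-\Phi_w(\xi_0,-\infty)]+[\Phi_w(-\infty,\zeta)-\Phi_w(-\infty,\zeta_0)].$$

By the choice of the grids, each bracket is at most $\eta+\varepsilon\Phi_w(\xi_0,\zeta_0)$. ∎

## Appendix 3.

**Proof of Lemma 3.2.** Let $x^0=(1+\theta)x$, with $\theta b$ added in period $j_1$. Then $x^0_j\le x_j+2\theta a_j\le a_j$, the vector $x^0$ satisfies (ii), and $(x^0-x)(B\cap(0,t])=\theta W_t$. So it suffices to achieve (iii) without increasing the cost, while changing the sum up to each time $t$ by at most $\theta W_t/2$.

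Divide $B$ into groups of consecutive elements, beginning with $\{j_1\}$. Let $W$ be the value of $W_t$ at the end of the groups formed so far.

* If $W\ge2\Delta b/\theta$, all remaining elements form the *tail* group.
* Otherwise the next group is the longest run whose $x$-total is at most $\theta W/4$, or a single element if there is no such run.

Two consecutive groups of the second kind multiply $W$ by more than $1+\theta/4$, and initially $W\ge b$. So the number of groups is at most $2\lceil\ln(2\Delta/\theta)/\ln(1+\theta/4)\rceil+2\le\nu(\theta)$.

In each group we apply pipage steps [1] to $x^0$. While at least two components lie strictly between their bounds, take the two earliest. Shift production between them, in a direction that does not increase the cost, until one reaches a bound. Group totals are preserved and at most one such component remains in each group, which gives (iii).

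Finally let $t$ separate two elements of a group, so that $W_t\ge W$. For a group of the second kind, the sum up to $t$ changes by at most the $x^0$-total of the group, which is at most $\theta W/2$. In the tail group, when the first shift across $t$ occurs, only one component of the group up to $t$ is still strictly between its bounds. From then on no other component of the group up to $t$ changes. So the net change is at most $\Delta b\le\theta W/2$. ∎
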